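# How Many Scales Does Graph Scattering Need? Bottlenecks and Sign Retrieval with Diffusion Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric scattering transform discards the signs of a signal's wavelet coefficients. Xu et al. showed that this loses information on graphs whose diameter is large compared with the largest diffusion scale, and they introduced BLIS-Net to repair the loss. We ask how many scales are needed for nothing to be lost. We find a second obstruction, the vertex bottleneck ratio $\beta$, and prove a converse for generic edge and self-loop weights. On graphs of bounded degree, the number of dyadic scales needed is $\Theta(\log(\beta+\mathrm{diam}))$. It is of order $\log\log n$ on an expander and $\log n$ on a binary tree, although both have logarithmic diameter. For the square-root wavelets both obstructions disappear, and two wavelets suffice on every connected graph. For both dyadic families, however, the lower Lipschitz constant with $J$ scales is $O(\sqrt{J/n})$ on every graph.

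## 1 Introduction

Geometric scattering (Gama et al., 2018; Gao et al., 2018; Zou and Lerman, 2018) represents a graph signal by alternating wavelet transforms with absolute values. Xu et al. (2023) observed that its first layer can already confuse two signals that differ by more than a global sign. They proved this for polynomial diffusion wavelets, on bipartite graphs and on graphs whose diameter exceeds twice the largest scale. Their BLIS module avoids the problem by keeping positive and negative parts separately.

That result does not say when the absolute value is harmless. One might expect it to be enough that the wavelets reach across the graph. The result also does not cover the square-root wavelets defined in the same paper. On the synthetic task modeled on their counterexample, scattering scores 97.7% with those wavelets and 88.3% with the polynomial ones.

We therefore ask: *given a graph, how many scales are needed before the wavelet moduli determine every signal?* We make four contributions.

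1. We show that small vertex separators prevent injectivity, even on graphs of diameter two (Theorem 3.1).
2. We prove a converse (Theorem 3.2), which is our main result. It determines the number of dyadic scales up to a constant factor on bounded-degree graphs, and up to an additional $O(\log\log n)$ on all graphs.
3. We show that two square-root wavelets generically suffice on every connected graph (Theorem 3.4).
4. We show that no graph makes either dyadic family well conditioned unless the number of scales is of order $n$ (Theorem 3.5).

## 2 Background

### 2.1 Notation and Preliminaries

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices. A *weighting* is a symmetric nonnegative matrix $A$ whose nonzero off-diagonal entries correspond exactly to $E$. Its diagonal entries are self-loop weights, and we call $A$ *positive* if they are all nonzero. "Almost every weighting" refers to Lebesgue measure on the set $(0,\infty)^E\times(0,\infty)^V$ of positive weightings.

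The *bottleneck ratio* of $G$ is
$$\beta=\max\frac{\min(|X|,|Y|)}{|Z|},$$
where the maximum is over partitions $V=X\sqcup Z\sqcup Y$ with $Z\neq\emptyset$ and no edge between $X$ and $Y$. Let $\partial X$ be the set of vertices outside $X$ that have a neighbor in $X$. Taking $Z=\partial X$ gives
$$\min(|X|,n-|X|)\le(\beta+1)|\partial X|\qquad\text{for all }X\subseteq V.\tag{1}$$
Thus $\beta$ is essentially the reciprocal of the vertex expansion.

### 2.2 Diffusion Matrices and Graph Wavelets

We use the constructions of Xu et al. (2023) with their standard diffusion matrix. Let $D=\operatorname{diag}(A\mathbf 1)$, let $W$ be a positive diagonal matrix, and put
$$T=\tfrac12\big(I+D^{-1/2}AD^{-1/2}\big),\qquad K=W^{-1}TW,\qquad\|x\|_{\mathbf w}=\|Wx\|_2 .$$
The kernel of $I-K$ is spanned by a positive vector $u$. If $A$ is positive, then $D+A$ is strictly diagonally dominant, so the spectrum of $K$ lies in $(0,1]$.

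Given integer scales $s_0=0<s_1=1<\dots<s_{J+1}$, let
$$p_j(t)=t^{s_j}-t^{s_{j+1}}\quad(0\le j\le J),\qquad p_{J+1}(t)=t^{s_{J+1}}.$$
The polynomial frame $\mathcal W^{(2)}_J$ has filters $F_j=p_j(K)$, and the square-root frame $\mathcal W^{(1)}_J$ has filters $F_j=\sqrt{p_j}(K)$. The wavelets are $\Psi_j=F_j$ for $j\le J$, and the low-pass filter is $\Phi_J=F_{J+1}$. The scales are *dyadic* if $s_j=2^{j-1}$ for $j\ge1$.

### 2.3 Scattering and Sign Retrieval

Every scattering coefficient of order at least one is a function of the vectors $|\Psi_jx|$. We say that a frame *does sign retrieval* if
$$|F_jx|=|F_jy|\ \text{ for all }0\le j\le J+1\quad\Longrightarrow\quad y=\pm x.$$
The wavelets annihilate $u$, so on their own they cannot do this. We call a set of wavelets *separating* if $|\Psi_jx|=|\Psi_jy|$ for all of its members implies $y\in\pm x+\mathbb Ru$.

**Proposition 2.1.** *Suppose that $A$ is positive and some set of wavelets is separating. Then the frame does sign retrieval. Moreover, the first-order scattering coefficients $\Phi_J|\Psi_jx|$ determine $x$ up to its sign and a multiple of $u$.*

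The proof is in Appendix A. We write $J^*(G)$ for the least $J$ such that the dyadic frame $\mathcal W^{(2)}_J$ does sign retrieval for some weighting of $G$. Our lower bounds hold for every weighting and our upper bounds for almost every weighting. They therefore remain valid if "some" is replaced by "almost every."

### 2.4 Earlier Work on Phase Retrieval

Mallat and Waldspurger (2015) proved uniqueness from Cauchy wavelet moduli on the line. On graphs, the closest result is Theorem B.1 of Xu et al. (2023) with the remark after it. In particular, $\mathcal W^{(2)}_J$ fails to do sign retrieval when $\operatorname{diam}(G)>2s_{J+1}$. Indeed, the sum and the difference of Dirac signals at two farthest vertices then have the same moduli.

Our starting point is the complement property of Balan et al. (2006). Aldroubi et al. (2020) used it to recover a vector up to sign from samples of as many as $2n-1$ consecutive powers of a matrix, under spectral hypotheses. Jaming and Mayeli (2026) proved phase retrieval for the Schrödinger evolution on a connected graph with a generic potential. Neither paper relates the degree of the filters to the geometry of the graph. On a path, a related fact is classical: the $(n-1)$-st power of an oscillatory matrix has no zero minor (Gantmacher and Krein, 2002).

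Cheeger constants are known to control the local stability of phase retrieval (Grohs and Rathmair, 2019; Cheng et al., 2020; Führ and Getter, 2025). Those constants depend on the signal. Here the bottleneck belongs to the unweighted graph, and it controls uniqueness for all signals.

## 3 The Number of Scales

### 3.1 A Second Obstruction

A signal on one side of a small separator can be chosen so that its diffusion cancels on the separator for a long time. This gives the following result, proved in Appendix B.

**Theorem 3.1.** *If $s_{J+1}<\beta$, then $\mathcal W^{(2)}_J$ fails to do sign retrieval for every weighting of $G$.*

### 3.2 The Converse

**Theorem 3.2.** *Let $C=2\lceil\beta\rceil+3$, and suppose that the scales are dyadic with*
$$2^J\ge\min\{2n,\ 4C^3(\log_2n)^2\}.$$
*Then, for almost every weighting, the two wavelets $\Psi_0,\Psi_J$ of $\mathcal W^{(2)}_J$ are separating.*

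These wavelets supply $2n$ magnitudes. At least $2n-3$ are needed on a space of dimension $n-1$ (Balan et al., 2006).

The proof, in Appendix C, has three steps. Degenerating the weights turns $K$ into a triangular matrix. A minimum-cost flow then routes the unknown coordinates to the observed ones in few classes of disjoint paths. Finally, we place a different root of $p_J$ on the diagonal at the endpoints of each class. The classes then occupy different generalized eigenspaces and can share vertices without interference. A dyadic wavelet has $2^{J-1}-1$ roots of unity available for this purpose.

**Corollary 3.1.** *For every connected graph,*
$$\log_2\max\{\beta,\tfrac12\operatorname{diam}(G)\}\le J^*(G)\le\min\{\log_2n+2,\ 3\log_2(2\beta+5)+2\log_2\log_2n+3\}.$$
*If the degrees are at most $\Delta\ge2$ and $\rho=\beta+\operatorname{diam}(G)$, then*
$$\log_2\rho-2\le J^*(G)\le5\log_2\rho+2\log_2\log_2\Delta+12.$$

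The first display combines Theorems 3.1 and 3.2, Proposition 2.1, and the diameter obstruction. The second follows from $2\beta+5\le5\rho$ and $n\le\Delta^{\operatorname{diam}(G)+1}$.

With more wavelets, the largest scale itself can be determined up to a logarithm. The proof is in Appendix D.

**Theorem 3.3.** *For any scales with $J\ge2(\beta+2)(1+\ln n)$, the wavelets of $\mathcal W^{(2)}_J$ are separating for almost every weighting. Taking $s_j=j$, the least value of $s_{J+1}$ that permits sign retrieval therefore lies between $\beta$ and $2(\beta+2)(1+\ln n)+2$.*

**Remark 3.1.** The self-loops may be arbitrarily light, but they cannot simply be omitted. Without them, every bipartite graph fails (Xu et al., 2023). So does every graph in which two different vertices each carry two leaves, since it has two eigenvectors with disjoint supports. The diameter and bottleneck obstructions, by contrast, survive every choice of weights.

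### 3.3 Square-Root Wavelets

Both obstructions rely on the filters being polynomials, and neither has an analog for $\mathcal W^{(1)}_J$.

**Theorem 3.4.** *For every connected graph, any scales with $J\ge1$, and almost every weighting, the two wavelets $\Psi_0,\Psi_1$ of $\mathcal W^{(1)}_J$ are separating.*

The proof is in Appendix E. By the count following Theorem 3.2, one wavelet is never separating when $n\ge4$.

### 3.4 The bi-Lipschitz Property

With dyadic scales, one BLIS layer has a lower Lipschitz constant that is independent of the graph (Xu et al., 2023). The wavelet modulus has no such constant, even where it is injective.

**Theorem 3.5.** *For either dyadic frame, every graph, and every weighting, there are signals $x,y$ with $\|x-y\|_{\mathbf w}=\|x+y\|_{\mathbf w}=1$ and*
$$\sum_{j=0}^{J+1}\big\||F_jx|-|F_jy|\big\|_{\mathbf w}^2\le\frac{4(J+2)}{n-1}.$$

The proof, in Appendix F, uses the familiar device of two nearly disjoint bumps (Cahill et al., 2016; Iwen et al., 2019). An averaging argument finds such bumps on every graph.

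## 4 Examples

Table 1 applies Corollary 3.1. For the wheel, take $Z$ to be the hub and two nearly opposite rim vertices. For the tree, take $Z$ to be the root. The planar bound follows from the separator theorem of Lipton and Tarjan (1979).

| Graph | Diameter | $\beta$ | $J^*$, up to an additive constant |
|---|---|---|---|
| Wheel | $2$ | $\Theta(n)$ | $\log_2n$ |
| Complete binary tree | $\Theta(\log n)$ | $\Theta(n)$ | $\log_2n$ |
| Planar graph | any | $\Omega(\sqrt n)$ | between $\frac12\log_2n$ and $\log_2n$ |
| Bounded-degree expander | $\Theta(\log n)$ | $O(1)$ | between $\log_2\log_2n$ and $2\log_2\log_2n$ |

*Table 1: The number of dyadic scales needed by $\mathcal W^{(2)}_J$. For $\mathcal W^{(1)}_J$, the choice $J=1$ suffices in every row.*

## 5 Conclusion and Future Work

Diameter and vertex bottlenecks together govern how many polynomial diffusion scales are needed for sign retrieval. Square-root wavelets escape both constraints. For generic weights, the advantage of a BLIS layer over the square-root wavelet modulus therefore lies in conditioning and in the global sign.

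Three questions remain open here. We do not know whether $C^3$ in Theorem 3.2 can be replaced by $C$, as Theorem 3.3 suggests. We have not classified graphs without self-loops. Finally, our positive results are generic and do not certify a particular weighting, such as unit weights.

# Appendix

## A Proof of Proposition 2.1

Since $A$ is positive, $\Phi_J$ is invertible. Hence $\Phi_J|\Psi_jx|$ determines $|\Psi_jx|$, which gives the second claim.

For the first, suppose that all the moduli of $x$ and $y$ agree. After changing the sign of $y$ if necessary, $y=x+cu$. Since $\Phi_Ju=u$, we have $|\Phi_Jx+cu|=|\Phi_Jx|$. If $c\ne0$, this forces $\Phi_Jx=-cu/2$, because $u$ has no zero entry. Then $x=-cu/2$ and $y=-x$. ∎

## B Proof of Theorem 3.1

Put $s=s_{J+1}$, and choose a partition as in Section 2.1 with $|X|,|Y|>s|Z|$. The conditions
$$(K^tf)|_Z=0,\qquad1\le t\le s,$$
are $s|Z|$ linear equations, so they have a nonzero solution $f$ supported in $X$.

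If $K^{t-1}f$ is supported in $X$, then $K^tf$ is supported in $X\cup Z$. By induction, $K^tf$ is supported in $X$ for all $t\le s$, and hence so is every $F_jf$.

Choose $g$ in the same way for $Y$. Then $|F_j(f+g)|=|F_j(f-g)|$ for all $j$, while $f+g\ne\pm(f-g)$. ∎

## C Proof of Theorem 3.2

Given a *level function* $\ell:V\to\mathbb Z$, a *flow matrix* is a complex $V\times V$ matrix $M$ such that
$$v\ne w\text{ and }M_{vw}\ne0\quad\Longrightarrow\quad vw\in E\text{ and }\ell(v)>\ell(w).$$
Its eigenvalues are its diagonal entries $d_v$. We call $M$ *admissible* if its entries are real and nonnegative, every $d_v>1/2$, and $\max_vd_v=1$.

Let $(f_j)_{j\in\mathcal I}$ be finitely many functions that are holomorphic near $(0,\infty)$, real on that interval, and zero at $1$. For $R\subseteq\mathcal I\times V$, let $H_R(M)$ be the matrix with rows $e_v^Tf_j(M)$ for $(j,v)\in R$.

The first lemma reduces sign retrieval to flow matrices. It combines the complement property with the practice, standard in structural control (Lin, 1974), of checking a generic rank at one special point. It is proved in Appendix G.

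**Lemma C.1.** *Suppose that for every $R$ there is an admissible flow matrix $M$ such that $H_R(M)$ or $H_{R^c}(M)$ has rank at least $n-1$. Then, for almost every weighting,*
$$|f_j(K)x|=|f_j(K)y|\ \text{ for all }j\in\mathcal I\quad\Longrightarrow\quad y\in\pm x+\mathbb Ru.$$

The second lemma supplies the paths. It is proved in Appendix H.

**Lemma C.2.** *Let $P,Q\subseteq V$ be disjoint with $|P|=|Q|$. There are a level function taking $L\le2C\log_2n$ values and paths joining $P$ bijectively to $Q$, along which the level strictly increases. The paths can be divided into at most $C\binom L2$ classes so that the paths of each class are vertex-disjoint, start at a common level, and end at a common level.*

**Proof of Theorem 3.2.** Put $s=2^{J-1}$ and
$$r(t)=t^s(1+t+\dots+t^{s-1}),\qquad f_0(t)=1-t,\qquad f_1(t)=(1-t)r(t)=p_J(t).$$
A set $R\subseteq\{0,1\}\times V$ is a pair of vertex sets $R_0,R_1$. Replacing $R$ by its complement if necessary, assume that $|R_0|+|R_1|\ge n$.

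We construct a complex flow matrix with $d_{v_0}=1$ for some vertex $v_0$ and with $\operatorname{rank}H_R(M)\ge n-1$. This is enough. Indeed, with $\ell$ and $d_{v_0}=1$ fixed, some minor of order $n-1$ is then a nonzero polynomial in the remaining permitted entries. It cannot vanish on an open real box of admissible values, so Lemma C.1 applies.

If $R_0=V$, take a diagonal matrix with exactly one entry equal to $1$. Otherwise choose $v_0\notin R_0$, put $P=V\setminus(R_0\cup\{v_0\})$, and choose $Q\subseteq R_1\setminus\{v_0\}$ with $|Q|=|P|$.

*Step 1: the diagonal.* Apply Lemma C.2 to $P\setminus Q$ and $Q\setminus P$. Let $P_k$ and $Q_k$ be the sets of initial and final vertices of the $k$-th nonempty class.

We have $L\le s$, and there are fewer than $s$ classes. If $s\ge n$, this holds because $L\le n$ and there are at most $n/2$ paths. Otherwise the hypothesis gives $s\ge2C^3(\log_2n)^2\ge CL^2/2$, which exceeds both $L$ and $C\binom L2$.

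We may therefore assign distinct $s$-th roots of unity $\omega_k\ne1$ to the classes. Each is a simple root of $r$. Set
$$d_v=\begin{cases}\omega_k&v\in P_k\cup Q_k,\\2&v\in P\cap Q,\\1&v=v_0,\\0&\text{otherwise.}\end{cases}$$

*Step 2: the other entries.* We choose them so that
$$\dim\ker(M-\omega_kI)\le|P_k|\qquad\text{for every }k.\tag{2}$$
To achieve this for one $k$, set $M_{vw}=1$ for each step $w\to v$ of a path in class $k$, and set the other off-diagonal entries to zero. Each of these disjoint paths contributes a bidiagonal block to $M-\omega_kI$. The block has unit subdiagonal, so its nullity is at most one. Every other vertex contributes a nonzero $1\times1$ block.

Each condition in (2) thus holds on a nonempty Zariski open set, so all of them hold for generic entries.

*Step 3: separating the classes.* Let $\mathcal N$ be the algebra of matrices whose $(v,w)$ entry vanishes unless $\ell(v)>\ell(w)$. Write $M=\operatorname{diag}(d)+M'$. We seek $U=I+U'$ and $N=\operatorname{diag}(d)+N'$, with $U',N'\in\mathcal N$, such that $MU=UN$. This equation reads
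$$(d_v-d_w)U'_{vw}-N'_{vw}=(U'N'-M'-M'U')_{vw}.$$
The unknown entries on the right have level gap smaller than $\ell(v)-\ell(w)$. We can therefore solve by induction on the gap, taking $N'_{vw}=0$ when $d_v\ne d_w$ and $U'_{vw}=0$ otherwise.

The matrix $N$ is block diagonal, with one block for each value of $d$. We evaluate $r$ on the blocks other than $\{v_0\}$.

- The block for $0$ is nilpotent of index at most $L\le s$, so $r$ vanishes on it.
- On the block for $2$, the matrix $r(N)$ is invertible because $r(2)\ne0$.
- The block for $\omega_k$ is $\omega_kI+N_k$. Each of $P_k$ and $Q_k$ lies in a single level, so $N_k$ is supported on $Q_k\times P_k$ and $N_k^2=0$. By (2), this square submatrix is invertible. Moreover, $r(\omega_kI+N_k)=r'(\omega_k)N_k$ with $r'(\omega_k)\ne0$.

Consequently, whenever $y(v_0)=0$,
$$r(N)y\text{ is supported in }Q,\qquad\text{and}\qquad r(N)y=0\ \Longrightarrow\ y|_P=0.\tag{3}$$

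*Step 4: the kernel.* Let $x\in\ker H_R(M)$, and put
$$z=(I-M)x,\qquad y=U^{-1}z=(I-N)U^{-1}x.$$
Then $z$ is supported in $P\cup\{v_0\}$, and $y(v_0)=0$. Also, $Ur(N)y=r(M)z$ vanishes on $Q$.

Both $U$ and $U^{-1}$ lie in $I+\mathcal N$, so all their principal submatrices are invertible. Applying this to the $Q\times Q$ submatrix of $U$ and using (3), we get $r(N)y=0$ and then $y|_P=0$.

Thus $U^{-1}z$ vanishes on $P\cup\{v_0\}$, which contains the support of $z$. The corresponding principal submatrix of $U^{-1}$ is invertible, so $z=0$. Hence $\ker H_R(M)\subseteq\ker(I-M)$. The latter space is one-dimensional, since $1$ is a simple eigenvalue. ∎

## D Proof of Theorem 3.3

We use the following theorem of Chen et al. (2007). Consider a directed graph with $k$ sinks and a nonnegative demand at each vertex. Suppose that the demands can be routed fractionally to the sinks so that each vertex carries at most $\gamma$, counting its own demand. Then they can be routed so that each vertex uses at most one outgoing arc and carries at most $\gamma(1+\ln k)$.

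Let $f_j=p_j$ for $0\le j\le J$, and put $m=\lfloor(\beta+2)(1+\ln n)\rfloor$. As in Aldroubi et al. (2020), we begin with a majority argument. Fix $R$. At each vertex, one of $R$ and $R^c$ contains at least $m$ of the $J+1$ rows. We may therefore assume that $R$ does so at every vertex of a set $S$ with $|S|\ge n/2$.

Unit demands at all vertices can be routed fractionally to $S$ with $\gamma=\beta+2$. By the max-flow min-cut theorem, it suffices to check that $|X|+|Z|\le\gamma|Z|$ for each $Z\subseteq V$, where $X$ is the set of vertices of $G-Z$ that cannot reach $S$ in $G-Z$. This follows from (1), since $|X|\le n/2$ and $\partial X\subseteq Z$.

The cited theorem now gives a spanning forest whose trees are rooted in $S$ and have at most $m$ vertices. Let $M_{vw}=1$ when $v$ is the parent of $w$, and let the other off-diagonal entries vanish. Choose distinct $d_v\in(1/2,1]$, one of them equal to $1$. This is an admissible flow matrix.

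For each vertex $a$, there is an eigenvector $\phi_a$ with eigenvalue $d_a$, supported on the path from $a$ to its root $o$. Normalizing $\phi_a(a)=1$, we have $\phi_a(o)=\prod_v(d_a-d_v)^{-1}\ne0$, where $v$ runs over the other vertices of that path.

Let $x=\sum_ac_a\phi_a$ be a real vector in $\ker H_R(M)$. For a root $o$, consider
$$h(t)=\sum_ac_a\phi_a(o)d_a^{\,t},$$
which has at most $m$ nonzero terms. We have $h(s_j)=h(s_{j+1})$ for at least $m$ indices $j$, so $h'$ has at least $m$ real zeros. A nontrivial real exponential sum with at most $m$ terms has at most $m-1$ zeros. Hence $c_a=0$ whenever $d_a\neq1$. Thus $H_R(M)$ has rank $n-1$, and Lemma C.1 applies. ∎

## E Proof of Theorem 3.4

Let $h(t)=t+\dots+t^{s_2-1}$, and put $f_0(t)=1-t$ and $f_1(t)=(1-t)\sqrt{h(t)}$. Define $\chi(t)=(1-t)^{-1/2}$ for $t<1$ and $\chi(1)=1$. Then $\Psi_j=f_j(K)\chi(K)$ for $j=0,1$. The matrix $\chi(K)$ is invertible and fixes $u$, so it suffices to verify the hypothesis of Lemma C.1 for $f_0,f_1$.

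Fix $R$ with $|R_0|+|R_1|\ge n$. Apply the proof of Theorem 3.2 with any power of two $s\ge n$. It provides a level function, a vertex $v_0$, and a minor of $H_R$ of order $n-1$. For the filters $1-t$ and $(1-t)r(t)$, this minor is not identically zero on flow matrices with $d_{v_0}=1$.

Treat the remaining permitted entries of $M$ as indeterminates, and let $\mathbb F$ be the field of rational functions in them. When the $d_v$ are distinct, $f(M)=\sum_vf(d_v)E_v$, where the spectral projections $E_v$ have rank one and entries in $\mathbb F$. A determinant is affine under a rank-one perturbation. For the filters $1-t$ and $(1-t)g(t)$, our minor therefore equals
$$\sum_{S\subseteq V\setminus\{v_0\}}c_S\prod_{v\in S}g(d_v),$$
where the $c_S\in\mathbb F$ do not depend on $g$. Taking $g=r$ shows that some $c_S$ is nonzero.

Now take $g=\sqrt h$. Since $h$ has a simple root at $0$, no nonempty product of distinct factors $h(d_v)$, $v\ne v_0$, is a square in $\mathbb F$. Adjoining their square roots therefore gives an extension of degree $2^{n-1}$, with basis $\prod_{v\in S}\sqrt{h(d_v)}$. The minor is thus a nonzero analytic function on the open box of admissible entries, and Lemma C.1 applies. ∎

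## F Proof of Theorem 3.5

Multiplication by $W$ commutes with the absolute value, so we may assume $K=T$. Both $T$ and $B=2T-I$ are entrywise nonnegative and have operator norm one.

Each filter is a power series in $T$ or in $B$ whose coefficients have absolute sum at most $2$. This is clear for the $p_j$. For the square roots, it follows from the binomial series of $\sqrt{1\pm t}$, whose coefficients have absolute sum $2$, together with
$$F_0=\sqrt{I-T},\qquad F_1=\tfrac12\sqrt{I-B^2}\ \ (J\ge1),\qquad F_j=T^{s_j/2}\sqrt{I-T^{s_j}}\ \ (2\le j\le J).$$
The low-pass filter is an integer power of $T$ when $J\ge1$, and is $\sqrt{(I+B)/2}$ when $J=0$. Hence the entrywise absolute value $\bar F_j$ of each filter is symmetric and has operator norm at most $2$.

For vertices $a\ne b$, let $x=(e_a+e_b)/2$ and $y=(e_a-e_b)/2$. For real $\xi,\eta$ we have $(|\xi+\eta|-|\xi-\eta|)^2\le4|\xi\eta|$. Therefore
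$$\sum_j\big\||F_jx|-|F_jy|\big\|_2^2\le\sum_j(\bar F_j^2)_{ab}.$$
Finally, $\sum_{a,b}(\bar F_j^2)_{ab}=\|\bar F_j\mathbf 1\|_2^2\le4n$. Averaging over the $n(n-1)$ ordered pairs $a\ne b$ gives the result. ∎

## G Proof of Lemma C.1

We first show that every admissible flow matrix $M$ is a limit of diagonal conjugates of diffusion matrices. Relabel the levels, preserving their order, so that they lie in $\{1,\dots,n\}$. Let $S_\varepsilon$ be the symmetric matrix with the same diagonal as $M$, with zeros at non-edges, and with
$$(S_\varepsilon)_{vw}=M_{vw}\,\varepsilon^{\ell(v)-\ell(w)}+\varepsilon^n\qquad(vw\in E,\ \ell(v)\ge\ell(w)).$$
For $\Lambda_\varepsilon=\operatorname{diag}(\varepsilon^{\ell(v)})$, we have $\Lambda_\varepsilon^{-1}S_\varepsilon\Lambda_\varepsilon\to M$ as $\varepsilon\downarrow0$. The Perron eigenvalue $\lambda_\varepsilon$ of $S_\varepsilon$ therefore tends to $1$. For small $\varepsilon$, the diagonal entries of $T_\varepsilon=S_\varepsilon/\lambda_\varepsilon$ exceed $1/2$.

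Let $\psi$ be a positive Perron vector of $T_\varepsilon$. Then
$$A=\operatorname{diag}(\psi)(2T_\varepsilon-I)\operatorname{diag}(\psi)$$
is a positive weighting with degrees $\psi_v^2$, and its symmetric diffusion matrix is $T_\varepsilon$.

Diagonal conjugation of the argument only rescales the rows and columns of $H_R$. Also, $H_R$ is continuous at $M$ by Cauchy's integral formula. Hence $\operatorname{rank}H_R(M)\ge n-1$ implies $\operatorname{rank}H_R(T)\ge n-1$ for some positive weighting.

The minors of $H_R(T)$ are real analytic on the connected set of positive weightings, so this rank bound holds almost everywhere. There are finitely many sets $R$, and each $H_R(K)$ annihilates $u$. Thus, for almost every weighting and every $R$, one of $H_R(K)$ and $H_{R^c}(K)$ has kernel exactly $\mathbb Ru$.

Now suppose that $x$ and $y$ have the same moduli. Let $R$ consist of the pairs $(j,v)$ with $(f_j(K)x)(v)=(f_j(K)y)(v)$. Then $x-y\in\ker H_R(K)$ and $x+y\in\ker H_{R^c}(K)$, so one of these vectors lies in $\mathbb Ru$. ∎

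## H Proof of Lemma C.2

Put $b=\lceil\beta\rceil+1$, so that $C=2b+1$, and write $\mu(k)=\min(k,n-k)$.

*Step 1: a minimum-cost flow.* Replace each vertex $v$ by an arc $v^-\to v^+$ of capacity $C$ and cost $0$. For each ordered pair of adjacent vertices, add an arc $v^+\to w^-$ of infinite capacity and cost $1$. Place a unit supply at $v^-$ for each $v\in P$, and a unit demand at $v^+$ for each $v\in Q$.

To check feasibility, let $\Sigma$ be a set of nodes that no infinite arc leaves, and put
$$X=\{v:v^+\in\Sigma\},\qquad Z=\{v:v^-\in\Sigma,\ v^+\notin\Sigma\}.$$
Then $\partial X\subseteq Z$. By (1), the net supply in $\Sigma$ is at most
$$|P\cap X|-|Q\cap X|+|Z|\le\mu(|X|)+|Z|\le(b+1)|Z|.$$
This does not exceed the capacity $C|Z|$ leaving $\Sigma$, so a feasible flow exists.

Take an integral minimum-cost flow and integral optimal node potentials $\pi$ (Ahuja et al., 1993, Chapter 9). The optimality conditions are:

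- $\pi(w^-)\le\pi(v^+)+1$ for adjacent $v,w$, with equality if $v^+\to w^-$ carries flow;
- $\pi(v^+)\ge\pi(v^-)$ if $v^-\to v^+$ carries flow;
- $v^-\to v^+$ is saturated if $\pi(v^+)>\pi(v^-)$.

Set $\ell(v)=\pi(v^+)$. The flow has no cycles, so it decomposes into paths joining $P$ bijectively to $Q$. Along each path, $\pi$ is nondecreasing and $\ell$ is strictly increasing. Each vertex lies on at most $C$ paths.

*Step 2: counting levels.* We use a ball-growing argument in the style of Leighton and Rao (1999). Let $X_\theta=\{v:\ell(v)\le\theta\}$ and $x_\theta=|X_\theta|$. Fix an integer $\theta$, and put
$$\delta=x_{\theta+1}-x_\theta,\qquad Z=\{v:\pi(v^-)\le\theta+1<\pi(v^+)\}.$$
The first optimality condition gives $\partial X_\theta\subseteq(X_{\theta+1}\setminus X_\theta)\cup Z$.

Each vertex of $Z$ lies on exactly $C$ paths, and each path meets $Z$ at most once. A path that meets $Z$ starts in $X_{\theta+1}\cup Z$ and ends outside $X_{\theta+1}$. Distinct paths have distinct endpoints, so
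$$2b|Z|=(C-1)|Z|\le\mu(x_{\theta+1})\le\mu(x_\theta)+\delta.$$
Combining this with (1) gives
$$\mu(x_\theta)\le b(\delta+|Z|)\le b\delta+\tfrac12\big(\mu(x_\theta)+\delta\big),$$
and hence $\delta\ge\mu(x_\theta)/C$.

Since $(1+1/C)^C\ge2$, at most $1+C\log_2(n/2)$ integers $\theta$ satisfy $0<x_\theta\le n/2$. Considering $n-x_\theta$ gives the same bound for $n/2<x_\theta<n$. Adding the top level,
$$L\le3+2C\log_2(n/2)\le2C\log_2n.$$

*Step 3: forming classes.* Fix two levels $\theta<\theta'$, and consider the paths that start at level $\theta$ and end at level $\theta'$. Their interior vertices have levels strictly between these, so none is an endpoint of another such path.

Form a bipartite multigraph with an edge $v^+w^-$ for each step $v\to w$ of each of these paths. If an interior vertex $v$ lies on $c$ of them, add $C-c$ dummy edges $v^+v^-$. All degrees are at most $C$, so Kőnig's theorem gives a proper edge coloring with $C$ colors.

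At an interior vertex, both $v^+$ and $v^-$ have degree exactly $C$. Each color therefore appears there either on one dummy edge, or on exactly one incoming and one outgoing step. Each endpoint belongs to exactly one step, and levels increase along steps. The steps of each color thus form vertex-disjoint paths from level $\theta$ to level $\theta'$.

Together, these new paths use the same initial and final vertices as the old ones, each once. Repeating the construction for all $\binom L2$ pairs of levels gives the required classes. ∎
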